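\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}

\title{The stability exponent of a deep ReLU architecture\\ in severely ill-posed inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much stability a deep ReLU architecture gives to a severely ill-posed inverse problem. The unknown ranges over all ReLU networks on the unit cube with width $N$, depth $L$ and parameter radius $r$. The forward operator is linear, infinitely smoothing and injective on distributions. We prove that the modulus of continuity of the inverse has the exact order $\delta^\gamma$. The exponent is rational and, once a boundary convention is fixed, depends neither on the operator nor on the radius. We show that $\gamma=N^{-\Theta(L)}$ in every dimension, that $\gamma\asymp1/N$ for one hidden layer, and that $\log(1/\gamma)\sim L\log N$ in dimension one. Without any radius bound, the problem is Lipschitz stable in a negative Sobolev norm, whose least order obeys the same laws as $1/\gamma$. Consequently, an expanding network scheme with no penalty is order optimal on all of its network classes at once. The results cover Gaussian deconvolution and backward heat conduction, and the exponential loss with depth persists in non-linear electrical impedance tomography.
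\end{abstract}

\section{Introduction}

Many inverse problems ask for a function $f^\dagger$ on a domain $\Omega\subset\R^d$ that solves
\begin{equation}\label{eq:op}
Af=g,
\end{equation}
where $A$ is a smoothing operator with values in a Banach space $\cY$, and only data $g^\delta$ with $\|g^\delta-g\|_{\cY}\le\delta$ are available. By Tikhonov's lemma, the inverse of a continuous injective operator becomes continuous when the unknown is confined to a compact set. Its modulus of continuity there governs the best worst-case accuracy of any reconstruction method \cite{TA,EHN}. For severely ill-posed problems, smoothness assumptions give a very poor modulus. In backward heat conduction, for example, a bound on the Lipschitz constant of $f^\dagger$ yields only a power of $1/|\log\delta|$.

Work on untrained networks suggests that an architecture can take the place of a smoothness assumption \cite{DIP,Dittmer}. Zhu, Wang and Zhang \cite{ZWZ}, following the shallow theory of \cite{shallow}, turned this idea into regularization algorithms. They minimize a penalized residual over the compact classes $\cN(N,L,r)$ of networks with width $N$, depth $L$ and parameter radius $r$, and enlarge the class until a discrepancy test is passed. They prove convergence and bound the terminal architecture. In their convergence proof, the reconstructions are controlled through the penalty. The stability supplied by $\cN(N,L,r)$ itself is not estimated.

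Several results suggest that a finite-dimensional class should improve on the logarithm. Lipschitz or H\"older stability is known on finite-dimensional subspaces \cite{AV,Bourgeois} and on manifolds along which the forward map has an injective differential \cite{AAS}. C\^arstea \cite{Carstea} recently used the {\L}ojasiewicz inequality to deduce H\"older stability from uniqueness for analytic parametrizations, without an effective exponent. Sharp exponents are known for sums of $N$ point masses on a line. They are of order $1/N$ and are attained when the points collide \cite{Donoho,BGY,WuYang}. None of these results gives the modulus on a class of deep networks. This leads to the question of the present paper: \emph{what is the modulus of continuity of $A^{-1}$ on $\cN(N,L,r)$, and how does it depend on the width, the depth, the radius and the operator?}

There are two difficulties. First, a ReLU class is not a manifold. Its linear regions can become arbitrarily thin, collide and disappear, and an estimate on the whole class must be uniform through all these degenerations. Second, a deep network has about $N^2L$ parameters but can have exponentially many regions. It is not evident which of these numbers controls stability, since the regions cannot be positioned independently.

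Our main contributions are as follows.
\begin{itemize}
\item We prove an inverse inequality between negative Sobolev norms for differences of ReLU networks, with no condition on the weights or on the geometry of the regions. On a fixed architecture, it makes all infinitely smoothing operators that are injective on distributions equivalent to one norm of finite order.
\item We show that the modulus on $\cN(N,L,r)$ is of exact order $\delta^{\gamma(N,L)}$, with the same exponent for all radii and for all such operators that share a boundary convention. An expanding scheme without a penalty attains this rate.
\item We prove that $\log(1/\gamma(N,L))\asymp L\log N$. Thus width costs polynomially and depth costs exponentially. We obtain the order of $\gamma$ itself for $L=1$, and the leading constant of $\log(1/\gamma)$ for $d=1$. The obstruction extends to the non-linear Calder\'on problem.
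\end{itemize}

The proofs use several earlier ideas. Projecting polytopes onto lines is a standard device in their moment problem \cite{GLPR}. Our one-dimensional estimate is related to Taylor domination \cite{BY} and to moment comparison by Newton interpolation \cite{WuYang}. Rotational symmetry was used in \cite{DKKZ} to make moments of shallow networks vanish, and we combine it with the repeated folding of \cite{BN,Montufar}. In dimension one there is no such symmetry, and we instead make a network locate Gauss quadrature nodes, adapting the CORDIC algorithm \cite{Volder} and division with prescaling and redundant digits \cite{EL}.

Section~\ref{sec:prelim} collects notation and auxiliary results. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:examples} treats the three model problems of \cite{ZWZ}, and Section~\ref{sec:concl} concludes. The lemmas are proved in the appendices.

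\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $\Omega=(0,1)^d$, $Q=[-1,1]^d$ and $\T=(\R/2\Z)^d$. Constants $C_d$ depend only on $d$. Other constants, including those implicit in $\lesssim$ and $\asymp$, may depend on the operator and on $d,N,L,r$, but not on $\delta$ or on individual networks. In statements about the growth of $1/\gamma(N,L)$ they depend only on $d$.

For a distribution $v$ on $\T$, put $\hat v(k)=\langle v,e^{-i\pi k\cdot x}\rangle$ and
\[
\|v\|_{H^s(\T)}^2=\sum_{k\in\Z^d}(1+|k|)^{2s}|\hat v(k)|^2 .
\]
We fix one of two \emph{boundary conventions} $E:L^2(\Omega)\to L^2(\T)$: extension to $Q$ by zero, or extension to $Q$ as an odd function of each variable. For $s\ge0$, set $\|u\|_{-s}=\|Eu\|_{H^{-s}(\T)}$. Let $\cH^{-s}$ be the completion of $L^2(\Omega)$ in this norm, viewed as a closed subspace of $H^{-s}(\T)$. The embedding $\cH^{-s}\hookrightarrow\cH^{-s-1}$ is compact.

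\subsection{ReLU networks with bounded parameters}

Let $\sigma(t)=\max\{t,0\}$. A network with $K$ hidden layers is a function
\[
\phi=T_{K+1}\circ\sigma\circ T_K\circ\cdots\circ\sigma\circ T_1,\qquad T_\ell(y)=W_\ell y+b_\ell,
\]
with scalar output. As in \cite{ZWZ}, $\cN(N,L,r)$ consists of the networks on $\overline\Omega$ with $K\le L$, at most $N$ neurons in each hidden layer, and a parameter vector of norm at most $r$. We write $r=\infty$ when the parameters are unrestricted. For $r<\infty$, the class is uniformly bounded, uniformly Lipschitz, and compact in $C(\overline\Omega)$ \cite[Lemma~1]{ZWZ}.

Let $0<t\le1$. Replacing $(W_\ell,b_\ell)$ by $(tW_\ell,t^\ell b_\ell)$ and then multiplying the output layer by $t^{L-K}$ turns $\phi$ into $t^{L+1}\phi$. Hence, for any finite $r,r'>0$ and any two choices of parameter norm,
\begin{equation}\label{eq:scale}
\lambda\,\cN(N,L,r)\subset\cN(N,L,r')\qquad\text{for some }\lambda>0.
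\end{equation}
The choice of norm will therefore affect only constants, and we use the maximum norm.

For $U\subset\R^d$, let $\cS_M(U)$ be the set of functions equal almost everywhere to $\sum_{i=1}^Ma_i\one_{\Delta_i}$, where the $a_i$ are real affine functions and the $\Delta_i\subset U$ are $d$-simplices. The simplices may overlap and may be arbitrarily thin. Put
\[
\Gamma(N,L):=N(2N+2d+2)^{d(L-1)}.
\]

\begin{lemma}[Simplicial decomposition]\label{lem:simplex}
The cells into which $m$ hyperplanes cut a $d$-simplex can be triangulated with at most $(2m+2d+2)^d$ simplices in total. Moreover, there is $M\le C_d\Gamma(N,L)$ such that $\phi\one_\Omega\in\cS_M(\overline\Omega)$ for all $\phi\in\cN(N,L,\infty)$.
\end{lemma}

\subsection{Auxiliary results}

The next fact is familiar from the theory of polyhedral splines \cite{dBH}. It is proved, together with Lemma~\ref{lem:simplex}, in Appendix~\ref{app:geometry}.

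\begin{lemma}[Sections of a polytope]\label{lem:section}
Let $P\subset\R^n$ be a full-dimensional convex polytope, $\Pi:\R^n\to\R^k$ a surjective linear map, and $p$ a polynomial. Let $U\subset\R^k$ be a connected open set that misses $\Pi(G)$ for every face $G$ of $P$ with $\dim\Pi(G)<k$. Then $c\mapsto\int_{P\cap\Pi^{-1}(c)}p$ is a polynomial of degree at most $\deg p+n-k$ on $U$.
\end{lemma}

\begin{theorem}[Free-knot splines, {\cite[Theorem~3.1]{DDFHP}}]\label{thm:spline}
Let $w\ge8$ and $J\ge1$. Every continuous piecewise linear function on a compact interval with at most $J$ breakpoints is a ReLU network of width $w$ and depth
\[
2\left\lceil\frac{J}{(w-2)\lfloor (w-2)/6\rfloor}\right\rceil .
\]
\end{theorem}

We also use two standard facts of real algebraic geometry \cite{BCR}. By the Tarski--Seidenberg theorem, a set defined from semialgebraic sets by a first-order formula is semialgebraic. By Puiseux expansion, a positive semialgebraic function on $(0,1)$ is asymptotic to $c\delta^\gamma$ as $\delta\downarrow0$, for some $c>0$ and $\gamma\in\mathbb Q$.

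\section{A general stability theory for ReLU network classes}\label{sec:main}

We first state the assumption on the operator and two properties of the networks. We then describe the algorithm and prove the main theorem.

\subsection{Assumptions and key lemmas}

\begin{assumption}[Forward operator]\label{ass:A}
The operator $A:L^2(\Omega)\to\cY$ is linear, and for every integer $s\ge0$:
\begin{enumerate}
\item[(i)] \textbf{(Smoothing)} $A$ extends to a bounded operator $\cH^{-s}\to\cY$;
\item[(ii)] \textbf{(Injectivity)} this extension is injective.
\end{enumerate}
\end{assumption}

No analyticity is assumed, and the singular values of $A$ may decay arbitrarily fast. The quantity to be determined is
\begin{equation}\label{eq:modulus}
\omega_{N,L,r}(\delta):=\sup\bigl\{\|\phi-\psi\|_{L^2(\Omega)}:\ \phi,\psi\in\cN(N,L,r),\ \|A\phi-A\psi\|_{\cY}\le\delta\bigr\}.
\end{equation}
Upper bounds come from the following lemma, proved in Appendix~\ref{app:inverse}.

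\begin{lemma}[Inverse inequality]\label{lem:inverse}
There is a positive integer $D=D(N,L)\le C_d\Gamma(N,L)$ such that, for every integer $t\ge0$,
\[
\|\phi-\psi\|_{-D}\le C(d,N,L,t)\,\|\phi-\psi\|_{-t}\qquad\text{for all }\phi,\psi\in\cN(N,L,\infty).
\]
\end{lemma}

Lower bounds come from networks that polynomials cannot tell apart. We say that two networks on $\R^p$ \emph{match moments to order $n$} if their difference is nonzero, compactly supported, and orthogonal to all polynomials of degree less than $n$. The following lemma is proved in Appendix~\ref{app:moments}.

\begin{lemma}[Matching moments]\label{lem:moments}
In each of the following cases there are networks $\phi_0,\psi_0$ on $\R^p$, of width at most $N$ and depth at most $L$, that match moments to order $n$.
\begin{enumerate}
\item[(i)] $p=1$, $N\ge2$, $L\ge1$ and $n=2N-3$.
\item[(ii)] $p=2$, $N\ge6$, $L\ge2$ and $n=(2\lfloor N/2\rfloor-2)^{L-1}$. Here $\phi_0$ takes values in $[0,1]$, vanishes for $|x|\ge2$ and is invariant under rotation by $2\pi/n$, and $\psi_0$ is $\phi_0$ rotated by $\pi/n$.
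\item[(iii)] $p=1$, $N\ge N_0$, $L\ge L_0$ and some $n\ge2(c_0N/\log N)^{L-L_0}-2$, where $N_0,L_0,c_0>0$ are absolute constants.
\end{enumerate}
\end{lemma}

\subsection{An expanding algorithm without a penalty}

Fix nondecreasing unbounded sequences $N_k,L_k\in\mathbb N^+$ and $r_k\in(0,\infty)$, and write $\cN_k=\cN(N_k,L_k,r_k)$. The following scheme is Algorithm~1 of \cite{ZWZ} with the penalty and the admissibility tests removed. Its shallow counterpart appears in \cite{shallow}.

\begin{algo}\label{alg}
Given $g^\delta$, $\delta$ and $\tau>1$, do the following for $k=1,2,\dots$.
\begin{enumerate}
\item Compute a minimizer $f_k^\delta$ of $\|A\phi-g^\delta\|_{\cY}$ over $\phi\in\cN_k$.
\item If $\|Af_k^\delta-g^\delta\|_{\cY}\le\tau\delta$, stop and return $f^\delta=f^\delta_k$.
\end{enumerate}
\end{algo}

The minimizers exist by compactness. The union of the classes $\cN_k$ contains every ReLU network, and the algorithm need not know the size of the exact solution.

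\subsection{Stability and convergence analysis}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:A}, the following hold for all $d,N,L\in\mathbb N^+$, with $D=D(N,L)$ as in Lemma~\ref{lem:inverse}.
\begin{itemize}
\item[(a)] \textbf{Finite degree of ill-posedness.} For all $\phi,\psi\in\cN(N,L,\infty)$,
\[
\|A\phi-A\psi\|_{\cY}\asymp\|\phi-\psi\|_{-D}.
\]
\item[(b)] \textbf{Exact power law.} There is a rational number $\gamma(N,L)\in(0,1]$, depending only on $N$, $L$, $d$ and the boundary convention, such that for every $r\in(0,\infty)$,
\[
\omega_{N,L,r}(\delta)\asymp\delta^{\gamma(N,L)},\qquad0<\delta\le1.
\]
\item[(c)] \textbf{Size of the exponent.} We have
\begin{equation}\label{eq:upper}
N\le\frac1{\gamma(N,L)}\le4D+1\le C_d\,N(2N+2d+2)^{d(L-1)},
\end{equation}
and moreover
\begin{align}
\frac1{\gamma(N,L)}&\ge\frac12\bigl(2\lfloor N/2\rfloor-2\bigr)^{L-1}&&\text{if }d\ge2,\ N\ge6,\ L\ge2,\label{eq:low2}\\
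\frac1{\gamma(N,L)}&\ge\Bigl(\frac{c_0N}{\log N}\Bigr)^{L-L_0}&&\text{if }d\ge1,\ N\ge N_0,\ L\ge L_0.\label{eq:low1}
\end{align}
\item[(d)] \textbf{Order optimality.} For every $k$, every $f^\dagger\in\cN_k$ and all data of noise level $\delta\le1$, Algorithm~\ref{alg} stops by stage $k$, and
\[
\|f^\delta-f^\dagger\|_{L^2(\Omega)}\le C\delta^{\gamma(N_k,L_k)},\qquad
\|f^\delta-f^\dagger\|_{-D(N_k,L_k)}\le C\delta,
\]
with $C$ independent of $f^\dagger$, $g^\delta$ and $\delta$. Every map $\cY\to L^2(\Omega)$ has worst-case $L^2$ error at least $c\,\delta^{\gamma(N_k,L_k)}$ on $\cN_k$, with $c>0$ independent of the map and of $\delta$.
\end{itemize}
\end{theorem}

Part (c) gives the following growth laws.
\begin{itemize}
\item \textbf{Shallow networks.} In every dimension, $\gamma(N,1)\asymp1/N$.
\item \textbf{Deep networks.} In every dimension, $\log(1/\gamma(N,L))\asymp L\log N$, uniformly over all $L\ge1$ and all $N$ above an absolute constant. If $d\ge2$, then $N\ge6$ suffices.
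\item \textbf{Dimension one.} If $d=1$, then \eqref{eq:upper} and \eqref{eq:low1} give
\[
\gamma(N,L)=N^{-(1+o(1))L}\qquad\text{as }\min\{N,L\}\to\infty .
\]
\end{itemize}

\begin{remark}
Stability is not determined by the size of the network. For $d\ge2$, a single layer of $6L$ neurons has an exponent of order $1/L$. The same neurons arranged in $L\ge2$ layers of width six have an exponent at most $2\cdot4^{1-L}$. Both architectures have $\mathcal O(L)$ parameters, and by (b) no reduction of the radius removes the difference.
\end{remark}

\begin{remark}
The proof shows that $1/\gamma(N,L)\le4D'+1$ for every order $D'$ for which (a) holds. The infimum of such orders therefore obeys the same three growth laws as $1/\gamma(N,L)$, for large $N$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout the proof, $u=\phi-\psi$ denotes a difference of two networks of width at most $N$ and depth at most $L$.

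\textbf{(a)} Let $\mathcal K$ be the closure in $\cH^{-D-1}$ of the set of all $u/\|u\|_{-D}$ with $u\ne0$. It is compact, because $\cH^{-D}$ embeds compactly into $\cH^{-D-1}$. By Lemma~\ref{lem:inverse} with $t=D+1$, it does not contain $0$. By Assumption~\ref{ass:A}, the function $w\mapsto\|Aw\|_{\cY}$ is continuous and positive on $\mathcal K$. Hence it is bounded above and below there by positive constants, which proves (a).

\textbf{(b)} Let $\phi,\psi\in\cN(N,L,r)$. Since $u$ is uniformly bounded and uniformly Lipschitz on $\overline\Omega$, we have $\|Eu(\cdot+h)-Eu\|_{L^2(\T)}^2\lesssim|h|$. Thus $Eu$ is uniformly bounded in $H^{1/4}(\T)$. H\"older's inequality on the Fourier side gives
\begin{equation}\label{eq:interp}
\|u\|_{L^2(\Omega)}\lesssim\|u\|_{-D}^{\frac1{4D+1}}\,\|Eu\|_{H^{1/4}(\T)}^{\frac{4D}{4D+1}}\lesssim\|u\|_{-D}^{\frac1{4D+1}} .
\end{equation}

Next we replace $A$ by finitely many fixed functionals. Periodic tensor-product splines are dense in $H^{D+1}(\T)$, so every $w\in\mathcal K$ has a nonzero pairing with one of them. By compactness, there are finitely many such splines $\chi_i\in H^{D+1}(\T)$ whose pairings have no common zero on $\mathcal K$. Therefore
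\begin{equation}\label{eq:mu}
\mu(u):=\max_i\Bigl|\int_Q(Eu)\chi_i\Bigr|\asymp\|u\|_{-D}\asymp\|Au\|_{\cY}.
\end{equation}
The choice of the $\chi_i$ does not involve $A$.

For fixed layer widths, $\mu(u)$ and $\|u\|_{L^2}^2$ are semialgebraic functions of the parameters of $\phi$ and $\psi$. To see this, split $\Omega$ into boxes on which the splines and their reflections are polynomials, and split each box according to the activation patterns of both networks. Each piece is defined by a fixed number of affine inequalities in $x$. The integrands are polynomials in $x$ on each piece, and all coefficients are polynomials in the parameters. The interior of a piece is empty, or its closure is a union of a bounded number of simplices with disjoint interiors. That a list of vertices describes such a triangulation is a first-order statement. The integral over a simplex is the modulus of a determinant times a polynomial in the vertices and the coefficients. The claim now follows from the Tarski--Seidenberg theorem.

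There are finitely many choices of layer widths. Hence
\[
\omega_*(\delta):=\sup\{\|u\|_{L^2(\Omega)}:\ \phi,\psi\in\cN(N,L,1),\ \mu(u)\le\delta\}
\]
is semialgebraic. Small constant functions, together with \eqref{eq:interp} and \eqref{eq:mu}, show that $\delta\lesssim\omega_*(\delta)\lesssim\delta^{1/(4D+1)}$ for $\delta\le1$. Consequently $\omega_*(\delta)\sim c\delta^\gamma$ with a rational exponent
\begin{equation}\label{eq:range}
\frac1{4D+1}\le\gamma\le1 ,
\end{equation}
which depends on neither $A$ nor $r$. By \eqref{eq:scale} and \eqref{eq:mu},
\[
C^{-1}\omega_*(\delta/C)\le\omega_{N,L,r}(\delta)\le C\omega_*(C\delta).
\]
Since $\omega_*$ is positive, nondecreasing and bounded, this proves (b).

\textbf{(c)} The upper bounds follow from \eqref{eq:range} and Lemma~\ref{lem:inverse}. For the lower bounds, let $\phi_0,\psi_0$ match moments to order $n$ on $\R^p$, where $p\le d$. Write $x'=(x_1,\dots,x_p)$ and $x_*=(\frac12,\dots,\frac12)\in\R^p$. For $0<\rho\le1$, define
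\begin{equation}\label{eq:dilate}
\phi_\rho(x)=\rho\,\phi_0\Bigl(\frac{x'-x_*}\rho\Bigr),\qquad\psi_\rho(x)=\rho\,\psi_0\Bigl(\frac{x'-x_*}\rho\Bigr).
\end{equation}
These networks are obtained by multiplying all biases by $\rho$ and translating the input. They therefore lie in one class $\cN(N,L,r_0)$ with $r_0<\infty$. For small $\rho$, the difference $u_\rho=\phi_\rho-\psi_\rho$ satisfies $\|u_\rho\|_{L^2(\Omega)}=c\rho^{1+p/2}$ with $c>0$.

Expand $e^{-i\pi k\cdot x}$ and its reflections in the variable $x'$ about $x_*$. The terms of degree less than $n$ integrate to zero against $u_\rho$, so
\[
|\widehat{Eu_\rho}(k)|\lesssim(1+|k|)^n\rho^{n+p+1},\qquad\|Au_\rho\|_{\cY}\lesssim\|u_\rho\|_{-(n+d)}\lesssim\rho^{n+p+1}.
\]
Part (b) now gives $\rho^{1+p/2}\lesssim\rho^{\gamma(n+p+1)}$ as $\rho\downarrow0$, that is,
\[
\frac1\gamma\ge\frac{2(n+p+1)}{p+2}.
\]
For $N\ge2$, Lemma~\ref{lem:moments}(i) yields $1/\gamma\ge(4N-2)/3\ge N$. For $N=1$ we use $\gamma\le1$. Parts (ii) and (iii) of that lemma yield \eqref{eq:low2} and \eqref{eq:low1}.

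\textbf{(d)} Since $f^\dagger\in\cN_k$, the minimal residual at stage $k$ is at most $\delta$. The algorithm thus stops by that stage, and $f^\delta\in\cN_k$ by nestedness. We have $\|Af^\delta-Af^\dagger\|_{\cY}\le(\tau+1)\delta$, so (a) and (b) give the error bounds. Conversely, if $\phi,\psi\in\cN_k$ and $\|A\phi-A\psi\|_{\cY}\le\delta$, then $g^\delta=A\phi$ is admissible data for both. Any method errs by at least $\frac12\|\phi-\psi\|_{L^2}$ for one of them. Its worst-case error is therefore at least $\frac12\omega_{N_k,L_k,r_k}(\delta)$.
\end{proof}

\section{Examples}\label{sec:examples}

We apply the theory to the three problems studied numerically in \cite{ZWZ}.

\begin{example}[Deconvolution]\label{ex:conv}
Let $Af(x)=\int_\Omega\kappa(x-y)f(y)\,dy$ for $x\in\Omega$, with $\cY=L^2(\Omega)$. The kernel $\kappa$ is a Gaussian or, more generally, any nonzero real-analytic Schwartz function.
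\end{example}

\paragraph{Verification of Assumption~\ref{ass:A}.}
Use extension by zero. An element $w\in\cH^{-s}$ is supported in $\overline\Omega$ and can be identified with a compactly supported distribution on $\R^d$. Since $\kappa$ is smooth, $w\mapsto(\kappa*w)|_\Omega$ is bounded into $L^2(\Omega)$. If $\kappa*w$ vanishes on $\Omega$, it vanishes on $\R^d$ by analyticity. The Fourier transform of $w$ is entire and then vanishes on the nonempty open set where that of $\kappa$ does not. Hence $w=0$. In particular, all these kernels have exactly the same exponent, whatever their widths or bandwidths.

\begin{example}[Backward heat conduction]\label{ex:heat}
Let $Af$ be the solution at time $T>0$ of the heat equation in $\Omega$ with initial value $f$ and zero Dirichlet data, and let $\cY=L^2(\Omega)$.
\end{example}

\paragraph{Verification of Assumption~\ref{ass:A}.}
Use odd extension. Then $\widehat{EAf}(k)=e^{-\pi^2T|k|^2}\widehat{Ef}(k)$. The multiplier decays faster than every power and has no zeros, which gives (i) and (ii). In particular, the exponent does not depend on $T$.

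\begin{example}[Electrical impedance tomography]\label{ex:eit}
Let $d=2$. For a positive conductivity $\phi$, let $\Lambda_\phi:H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ be the Dirichlet-to-Neumann map of $\nabla\cdot(\phi\nabla w)=0$. Data are measured in the operator norm.
\end{example}

This operator is non-linear, so Theorem~\ref{thm:main} does not apply. The obstruction \eqref{eq:low2} nevertheless survives. The proof combines the matrix estimate of Mandache \cite{Mandache} with a symmetry rule known for polarization tensors \cite{Ammari}.

\begin{theorem}\label{thm:eit}
Let $N\ge6$, $L\ge2$, $r>0$ and $n=(2\lfloor N/2\rfloor-2)^{L-1}$. There is $\lambda>0$ with the following property. If $\gamma>0$ and
\[
\|\phi-\psi\|_{L^2(\Omega)}\le C\|\Lambda_\phi-\Lambda_\psi\|^\gamma
\]
for all $\phi,\psi\in\cN(N,L,r)$ with values in $[\lambda,2\lambda]$, then $\gamma\le2/(n+1)$.
\end{theorem}

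\begin{proof}
Take the networks of Lemma~\ref{lem:moments}(ii), dilate them as in \eqref{eq:dilate} with $\rho\le1/16$, and put $a_1=1+\phi_\rho$ and $a_2=1+\psi_\rho$. By \eqref{eq:scale}, $\lambda a_1,\lambda a_2\in\cN(N,L,r)$ for some $\lambda$ independent of $\rho$. We have $\Lambda_{\lambda a}=\lambda\Lambda_a$ and $\|a_1-a_2\|_{L^2}=c\rho^2$. It therefore suffices to prove $\|\Lambda_{a_1}-\Lambda_{a_2}\|\lesssim\rho^{n+1}$.

Move the origin to the center of $\Omega$. Let $B_s$ be the disc of radius $s$, let $B=B_{1/4}$, and let $\Lambda^B_a$ be the Dirichlet-to-Neumann map on $B$. Set $v_j=(4|x|)^{|j|}e^{ij\theta}$ for $j\in\Z$. For $a\in\{a_1,a_2\}$, let $w_j$ solve the conductivity equation in $B$ with the trace of $v_j$. Green's formula gives
\[
M_{jk}(a):=\langle(\Lambda_a^B-\Lambda_1^B)v_j,\overline{v_k}\rangle=\int_{B_{2\rho}}(a-1)\nabla w_j\cdot\nabla\overline{v_k}.
\]
Testing the equation with $\overline{w_j-v_j}$ gives $\|\nabla(w_j-v_j)\|_{L^2(B)}\le\rho\|\nabla v_j\|_{L^2(B_{2\rho})}$. Since $\|\nabla v_j\|_{L^2(B_{2\rho})}^2=2\pi|j|(8\rho)^{2|j|}$, we obtain
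\[
|M_{jk}(a)|\le4\pi\rho\sqrt{|jk|}\,(8\rho)^{|j|+|k|}.
\]
Rotating $a$ by an angle $\alpha$ multiplies $M_{jk}(a)$ by $e^{\pm i(j-k)\alpha}$. Both conductivities are invariant under rotation by $2\pi/n$, so both matrices vanish for $0<|j-k|<n$. Their diagonals agree, because $a_2$ is a rotation of $a_1$. Thus
\[
\|\Lambda^B_{a_1}-\Lambda^B_{a_2}\|\lesssim\rho\sum_{|j|+|k|\ge n}(8\rho)^{|j|+|k|}\lesssim\rho^{n+1}.
\]
Finally, let $w,w'$ solve the equations in $\Omega$ with conductivities $a_1,a_2$ and boundary values $h,h'$. Green's formula in $\Omega$ and in $B$ gives
\[
\langle(\Lambda_{a_1}-\Lambda_{a_2})h,h'\rangle=\int_B(a_1-a_2)\nabla w\cdot\nabla w'
=\langle(\Lambda^B_{a_1}-\Lambda^B_{a_2})w|_{\partial B},w'|_{\partial B}\rangle .
\]
The traces on $\partial B$ are bounded in $H^{1/2}$ by the norms of $h$ and $h'$, uniformly in $\rho$. This proves the claim.
\end{proof}

Table~\ref{tab} evaluates the bounds at the first three stages of the schedule in \cite{ZWZ}, all of which occur there as stopping architectures. The figures concern the worst case over a class as $\delta\to0$, so they do not conflict with the good reconstructions reported for particular solutions. They do show that those reconstructions cannot be explained by a favorable H\"older exponent of the class.

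\begin{table}[h]
\centering
\caption{Upper bounds on the H\"older exponent in Examples~\ref{ex:conv}--\ref{ex:eit}, for $d=2$.}\label{tab}
\begin{tabular}{ccc}
\toprule
$(N,L)$ & Order $n$ of matching moments & Upper bound on $\gamma$\\
\midrule
$(8,5)$ & $6^4$ & $1.6\times10^{-3}$\\
$(17,7)$ & $14^6$ & $2.7\times10^{-7}$\\
$(65,9)$ & $62^8$ & $9.2\times10^{-15}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

A fixed ReLU architecture turns every problem satisfying Assumption~\ref{ass:A} into one with a finite degree of ill-posedness. On bounded parameter sets, the modulus of continuity is an exact power of the noise level. For a fixed boundary convention, the operator and the radius affect only the constant. The exponent is $N^{-\Theta(L)}$, so it follows the number of linear regions rather than the number of parameters.

Three questions remain open. For $d\ge2$ and large $N,L$, we locate $\log(1/\gamma)/(L\log N)$ only between $1-o(1)$ and $d+o(1)$. The multiplicative constants come from compactness and are not explicit. For impedance tomography we have proved the obstruction, but not a H\"older estimate on the whole network class.

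\appendix

\section{Proofs of Lemmas~\ref{lem:simplex} and~\ref{lem:section}}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:simplex}]
Add the $d+1$ facet hyperplanes of the simplex to the given ones, and subdivide each cell barycentrically. The resulting simplices correspond to flags $G_0\subset\dots\subset G_d$ of faces. For each $k\ge1$, record a hyperplane that cuts $\operatorname{aff}G_{k-1}$ out of $\operatorname{aff}G_k$, and the side on which $G_k$ lies. This record determines all the affine hulls, hence the vertex $G_0$, and then $G_1,\dots,G_d$ in turn. There are at most $(2m+2d+2)^d$ records.

Now let $\phi$ have $K\le L$ hidden layers. Triangulate the cube into $d!$ simplices. If the outputs of one layer are affine on a simplex, then the next layer cuts it by at most $N$ hyperplanes. By induction, there is a triangulation into at most $d!(2N+2d+2)^{d(K-1)}$ simplices on which all preactivations of layer $K$ are affine. On each of them, $\phi$ is a constant plus at most $N$ terms, each an affine function times the indicator of a half-space. Applying the first assertion with $m=1$ to each term separately completes the proof.
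\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:section}]
Let $G$ be a face with $\dim\Pi(G)=k$. The boundary of $\Pi(G)$ is covered by lower-dimensional images of faces. Hence $U$ either misses $\Pi(G)$ or lies in its interior, which is the image of the relative interior of $G$. For $c\in U$, the nonempty faces of $P\cap\Pi^{-1}(c)$ are exactly the sets $G\cap\Pi^{-1}(c)$ with $G$ of the second kind, and they have dimension $\dim G-k$. The face lattice of the section is thus independent of $c$, and its vertices are affine functions of $c$. Barycentric subdivision yields nondegenerate $(n-k)$-simplices whose vertices are affine in $c$. Their determinants have constant sign on the connected set $U$. Pulling the integrals back to a reference simplex gives a polynomial of the stated degree.
\end{proof}

\section{Proof of Lemma~\ref{lem:inverse}}\label{app:inverse}

\begin{proof}
\textbf{Step 1: finitely many moments control the Fourier transform.}
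Let $v\in\cS_M(B_R)$, where $B_R$ is the ball of radius $R$, and put $S=(d+1)^2M$. We claim that
\begin{equation}\label{eq:dominate}
\Bigl|\int v\,e^{-i\xi\cdot x}\,dx\Bigr|\le C(d,M,R)\,(1+|\xi|)^S\max_{|\alpha|\le S}\Bigl|\int v\,x^\alpha\,dx\Bigr|,\qquad\xi\in\R^d .
\end{equation}
Write $\xi=se$ with $s=|\xi|$ and $|e|=1$, and let $g(y)=\int_{\{x\cdot e=y\}}v$. The projected vertices of the simplices delimit fewer than $(d+1)M$ intervals in $[-R,R]$. By Lemma~\ref{lem:section}, $g$ is a polynomial of degree at most $d$ on each of them, and it vanishes elsewhere. Thus $g$ changes sign at most $S$ times. Choose $y_1,\dots,y_S\in[-R,R]$ so that, with $w(y)=\prod_j(y-y_j)$, the product $gw$ has one sign almost everywhere. Superfluous nodes are placed at $-R$.

Newton's interpolation formula for $f(y)=e^{-isy}$ reads
\[
f(y)=I(y)+w(y)\,f[y_1,\dots,y_S,y],\qquad\deg I<S.
\]
By the Hermite--Genocchi formula, every divided difference of $f$ of order $j$ has modulus at most $s^j/j!$, also for repeated nodes. Hence the coefficients of $I$ are bounded by $C(1+s)^S$, and those of $w$ by $C$. Since $\int|gw|=|\int gw|$, we obtain
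\[
\Bigl|\int gf\Bigr|\le\Bigl|\int gI\Bigr|+s^S\Bigl|\int gw\Bigr|\le C(1+s)^S\max_{j\le S}\Bigl|\int g(y)y^j\,dy\Bigr|.
\]
As $\int g(y)y^j\,dy=\int v(x)(x\cdot e)^j\,dx$, this proves \eqref{eq:dominate}.

\textbf{Step 2: the moments over a suitable period cell are smooth functionals.}
Let $v=E(\phi-\psi)$, regarded as a periodic function on $\R^d$. By Lemma~\ref{lem:simplex}, it agrees on $[-1,3]^d$ with a sum $\sum_ia_i\one_{\Delta_i}$ of at most $C_d\Gamma(N,L)$ terms. For $c\in[0,1]^d$, cutting along the facets of $c+Q$ shows that $v\one_{c+Q}\in\cS_M([-1,2]^d)$ for a fixed $M\le C_d\Gamma(N,L)$. Put $S=(d+1)^2M$ and
\[
F_\alpha(c)=\int_{c+Q}v(x)x^\alpha\,dx,\qquad|\alpha|\le S.
\]
Apply Lemma~\ref{lem:section} to the projection $(x,c)\mapsto c$ of the polytopes $\{(x,c):x\in\Delta_i,\ x-c\in Q\}$. Each is affinely equivalent to $\Delta_i\times Q$, and so has at most $C_d$ faces. We obtain at most $C_d\Gamma(N,L)$ hyperplanes such that, on any ball in $[0,1]^d$ that avoids them, every $F_\alpha$ is a polynomial of degree at most $S+d+1$.

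The $\varrho$-neighborhood of a hyperplane has volume at most $C_d\varrho$ in the unit cube. There is therefore such a ball whose radius $\varrho$ depends only on $d,N,L$. Call its center $c_*$. Fix $\eta\in C_c^\infty(B_\varrho)$, independently of $v$, such that $\int\eta p=p(0)$ for all polynomials $p$ of degree at most $S+d+1$. A bump function times a suitable polynomial has this property. Then
\[
F_\alpha(c_*)=\int F_\alpha(c_*+y)\eta(y)\,dy=\int_{\R^d}v(x)\,x^\alpha(\eta*\one_Q)(x-c_*)\,dx .
\]
The test function on the right is smooth and compactly supported, and its periodization is bounded in $H^t(\T)$ uniformly in $c_*$. Hence $|F_\alpha(c_*)|\le C(d,N,L,t)\|v\|_{H^{-t}(\T)}$.

\textbf{Step 3: conclusion.}
The Fourier coefficients of $v$ can be computed on the cell $c_*+Q$. Applying \eqref{eq:dominate} to $v\one_{c_*+Q}$ gives
\[
|\hat v(k)|\le C(d,N,L,t)\,(1+|k|)^S\|v\|_{H^{-t}(\T)},\qquad k\in\Z^d .
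\]
Since $\sum_k(1+|k|)^{-2d}<\infty$, the lemma follows with $D=S+d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

\begin{proof}[Proof of (i)]
The function $\sum_{j=0}^{2N-1}(-1)^j\binom{2N-1}j\sigma(x-j)$ is a difference of two shallow networks of width $N$. It is also the finite difference of order $2N-3$ of the hat function $\sigma(x)-2\sigma(x-1)+\sigma(x-2)$. It is therefore nonzero, compactly supported, and orthogonal to polynomials of degree less than $2N-3$.
\end{proof}

\begin{proof}[Proof of (ii)]
Identify $\R^2$ with $\mathbb C$ and let $q=2\lfloor N/2\rfloor-2\ge4$. Define
\[
F_k(se^{i\theta})=s\exp\Bigl(i\operatorname{dist}\bigl(\theta,\tfrac{2\pi}k\Z\bigr)\Bigr),\qquad s\ge0 .
\]
This continuous map folds the plane onto the sector $0\le\theta\le\pi/k$. It is real-linear between consecutive rays $\theta\in\frac\pi k\Z$, and $F_{qk}=F_{qk}\circ F_k$.

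Since $q$ is even, $F_q(-x)=F_q(x)$. Its derivative therefore has the same jump across both halves of each line $\{\ell_j=0\}$, where $\ell_j(x)=\operatorname{Im}(e^{-ij\pi/q}x)$ and $0\le j<q$. So $F_q$ is a linear map plus $\sum_ja_j\sigma(\ell_j)$ for suitable $a_j\in\mathbb C$. The linear part is a combination of $\sigma(\pm\ell_0)$ and $\sigma(\pm\ell_1)$. Thus one layer of $q+2\le N$ neurons computes $F_q$.

For $k\ge q$, the range of $F_k$ lies in the first quadrant, and the derivative of $F_{qk}$ jumps across only $q-1$ rays inside it. On that range, $F_{qk}$ is computed by one neuron for each ray together with $\sigma(\operatorname{Re}x)$ and $\sigma(\operatorname{Im}x)$. Hence $L-1$ layers of width $N$ compute $F_n$ with $n=q^{L-1}$. Use the last layer to form
\[
\phi_0(x)=\sigma\bigl(1-\operatorname{Re}F_n(x)\bigr),\qquad\psi_0(x)=\phi_0(e^{i\pi/n}x).
\]
The graph of $\phi_0$ is a pyramid of height one over a regular $n$-gon of circumradius $1/\cos(\pi/n)<2$. The difference $u=\phi_0-\psi_0$ is nonzero at $x=1$ and satisfies $u(e^{i\pi/n}x)=-u(x)$. Consequently $\int u\,x^j\bar x^k=0$ unless $e^{i(j-k)\pi/n}=-1$. In particular, this integral vanishes whenever $j+k<n$.
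\end{proof}

\begin{proof}[Proof of (iii)]
All constants in this proof are absolute, and $N$ is large. For $\nu\ge1$, let $\theta_j=(j-\frac12)\pi/\nu$ for $1\le j\le\nu$. Call the points $\cos\theta_j$ the nodes, and put
\[
H_\nu(x)=\sum_{j=1}^\nu\sigma\bigl(\eta-|x-\cos\theta_j|\bigr),\qquad\eta>0 .
\]
The Gauss--Chebyshev rule states that
\[
\frac1\nu\sum_jp(\cos\theta_j)=\frac1\pi\int_0^\pi p(\cos\theta)\,d\theta\qquad\text{whenever }\deg p<2\nu .
\]
Convolution with the hat function $\sigma(\eta-|\cdot|)$ does not raise the degree of a polynomial. Hence, for $\nu\ge2$, the functions $H_\nu/\nu$ and $H_{\nu-1}/(\nu-1)$ have equal moments of degree less than $2\nu-2$. They are distinct, since their supports have different right endpoints.

Let $q=\lfloor N/\log N\rfloor$ and $m\ge1$. We shall show that, if $\nu\le q^m$ and $\eta$ is small enough, then $H_\nu$ is a network on $\R$ of width $N$ and depth at most
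\begin{equation}\label{eq:depth}
m+C_1\Bigl(1+\frac m{\log N}\Bigr),
\end{equation}
where $C_1$ is an integer. Granting this, let $L\ge L_0:=2C_1+2$ and $m=\lfloor L-C_1-C_1L/\log N\rfloor$. For large $N$ we have $m\ge1$, and \eqref{eq:depth} is at most $L$. Since $q\le N$,
\[
q^m\ge q^{L-C_1-1}e^{-C_1L}\ge(e^{-2C_1}q)^{L-C_1-1}\ge(c_0N/\log N)^{L-L_0}.
\]
The choice $\nu=q^m$ then proves (iii).

The network will recover $\theta_j$ from $\cos\theta_j$, one base-$q$ digit per layer. Selecting a digit takes one layer, and applying the corresponding rotation takes another. To overlap these two operations, we select each digit before the preceding rotation has been applied, and control the resulting error by a preliminary scaling.

\textbf{Step 1: blocks.}
Let $\varepsilon=1/(20q^2)$. Group the angles $\theta_j$ greedily, from left to right, so that the block with first angle $\alpha$ contains all $\theta_j\in[\alpha,\alpha+\varepsilon\sin\alpha]$. Consecutive first angles $\alpha<\alpha'$ satisfy $\int_\alpha^{\alpha'}d\theta/\sin\theta\ge\varepsilon/2$. Since $\int_{\theta_1}^{\theta_\nu}d\theta/\sin\theta\le C\log(2\nu)$, there are at most $Cq^2\log(2\nu)$ blocks.

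\textbf{Step 2: the digit recursion.}
Let $x=\cos\theta$ be a node, with $\theta$ in the block that starts at $\alpha$. Put $h_l=(\pi/\nu)q^{m-l}$, $\vartheta_{-1}=\vartheta_0=\alpha$ and $j_0=0$. For $1\le l\le m$, define
\begin{equation}\label{eq:digits}
y_l=\frac1{h_l}\Bigl(\frac{\cos\vartheta_{l-2}-x}{\sin\alpha}-j_{l-1}h_{l-1}\Bigr),\qquad
j_l=\lfloor y_l+\beta_l\rfloor,\qquad\vartheta_l=\vartheta_{l-1}+j_lh_l .
\end{equation}
The numbers $\beta_l\in(\frac13,\frac23)$ are chosen successively so that $y_l+\beta_l\notin\Z$ at each of the finitely many nodes. Note that $|y_l-j_l|<\frac23$, and that $j_l\ne0$ implies $|y_l|>\frac13$.

Let $e_l=\theta-\vartheta_l$. We claim that
\begin{equation}\label{eq:induct}
|e_l|<h_l,\qquad|e_l|\le4|e_0|\qquad(-1\le l\le m),
\end{equation}
and that $|j_l|\le q$. For $l=-1,0$, the bounds \eqref{eq:induct} hold because $h_0\ge\pi$. Let $l\ge1$, and assume them for smaller indices. By the mean value theorem,
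\[
h_ly_l=e_{l-1}+\zeta_le_{l-2},\qquad\zeta_l=\frac{\sin\xi}{\sin\alpha}-1,
\]
for some $\xi$ between $\theta$ and $\vartheta_{l-2}$. We have $|\xi-\alpha|\le5|e_0|\le5\varepsilon\sin\alpha$. Thus $|\zeta_l|\le1/(4q^2)$ and $|\zeta_le_{l-2}|<h_l/4$. It follows that
\[
|e_l|=|h_l(y_l-j_l)-\zeta_le_{l-2}|<\tfrac{11}{12}h_l,\qquad|j_l|<q+\tfrac{11}{12}.
\]
If $j_1=\dots=j_l=0$, then $e_l=e_0$. Otherwise let $j_k$ be the first nonzero digit. Then $h_k/3<|h_ky_k|=|(1+\zeta_k)e_0|$, and so $|e_l|<h_l\le h_k\le4|e_0|$. This proves the claim. Since $e_m\in\frac\pi\nu\Z$ and $|e_m|<h_m=\pi/\nu$, we conclude that $\vartheta_m=\theta$.

\textbf{Step 3: the network.}
A first layer clips the input to $[-1,1]$. For each block, choose a closed interval $I_\alpha$ that contains its nodes in its interior, with these intervals pairwise disjoint. Choose continuous piecewise linear functions $X$, $z_0$ and $Z_0$ on $[-1,1]$, the last two complex-valued, such that
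\[
X=\frac x{\sin\alpha},\qquad z_0=e^{i\alpha},\qquad Z_0=\frac{e^{i\alpha}}{\sin\alpha}\qquad\text{on }I_\alpha .
\]
Choose also a continuous piecewise linear function $P_0\ge0$ that vanishes near the nodes and equals one outside $\bigcup_\alpha I_\alpha$. Each of these functions needs at most $Cq^2\log(2\nu)$ breakpoints. Together with $x$, they form seven real functions. By Theorem~\ref{thm:spline} with $w=\lfloor N/7\rfloor$, they are computed in parallel with width $N$ and depth at most
\[
C\bigl(1+q^2N^{-2}\log(2\nu)\bigr)\le C(1+m/\log N).
\]

For $1\le l\le m$ and $|k|\le q$, choose a closed interval $J_{l,k}\subset(k-\beta_l,k+1-\beta_l)$ whose interior contains the value $y_l$ of every node with $j_l=k$. Let $\chi_{l,k}$ be a continuous piecewise linear function equal to one on $J_{l,k}$ and to zero on the other $J_{l,k'}$. Let $p_l\ge0$ be a continuous piecewise linear function that equals one outside $\bigcup_kJ_{l,k}$ and vanishes near the values $y_l$ of the nodes. For each $l$, these functions can be chosen with a common set of $\mathcal O(q)$ breakpoints. One layer of $\mathcal O(q)$ neurons then computes all of them.

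We append $m+1$ layers. After the $l$-th of them, the quantities
\[
x,\quad X,\quad z_{l-1},\quad Z_{l-1},\quad P_l,\quad s_{l,k}:=\chi_{l,k}(y_l),\quad j_l:=\sum_kk\,s_{l,k}
\]
will be affine functions of the current neurons. For $l=0$ this holds with $z_{-1}=z_0$, $Z_{-1}=Z_0$, $s_{0,0}=1$ and $s_{0,k}=0$ for $k\ne0$. Given these quantities, the number
\[
y_{l+1}:=(\operatorname{Re}Z_{l-1}-X-j_lh_l)/h_{l+1}
\]
is affine as well. The next layer copies $x$ and $X$, and computes $s_{l+1,k}$ and $P_{l+1}=P_l+p_{l+1}(y_{l+1})$. In parallel, it computes
\[
z_l=\sum_kG\bigl(s_{l,k},e^{ikh_l}z_{l-1}\bigr),\qquad Z_l=\sum_kG\bigl(s_{l,k},e^{ikh_l}Z_{l-1}\bigr).
\]
Here $G(s,w)=\sigma(w-R(1-s))-\sigma(-w-R(1-s))$ acts separately on real and imaginary parts, and $R=1/\sin\theta_1$. Note that $G(s,w)=sw$ for $s\in\{0,1\}$ and $|w|\le R$. The last of the $m+1$ layers only computes $z_m$ and copies $x$ and $P_m$. Each layer has $\mathcal O(q)\le N$ neurons. Two further layers produce the output
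\[
\sigma\bigl(\eta-|x-\operatorname{Re}z_m|-P_m\bigr).
\]
The total depth satisfies \eqref{eq:depth}.

\textbf{Step 4: exactness.}
At a node $\cos\theta_j$, the network follows \eqref{eq:digits}. By continuity, the same digits are produced throughout a neighborhood of the node, and there $P_m=0$ and $\operatorname{Re}z_m=\cos\theta_j$. Take $\eta<1$ so small that the $\eta$-neighborhoods of the nodes are disjoint, lie in $(-1,1)$, and are contained in these neighborhoods. On them the output equals $H_\nu$.

Conversely, suppose that the output is positive at some $x\in[-1,1]$. Then $P_m<1$. So $x$ lies in some $I_\alpha$, each $y_l$ lies in some $J_{l,k}$, and every rotation is performed exactly. Hence $z_m=e^{i\vartheta}$ with $\vartheta\in\frac\pi\nu(\Z+\frac12)$, and $\operatorname{Re}z_m$ is a node. Positivity of the output forces $x$ to lie within $\eta$ of that node. In particular the output vanishes at $\pm1$, and by clipping it vanishes outside $[-1,1]$. The network therefore equals $H_\nu$ on all of $\R$.
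\end{proof}

\end{document}
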